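\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\av}[1]{\langle #1\rangle_q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\title{Optimal Pure Search Strategies When the\\ Detection Probability Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Hider occupies one of $n\ge2$ boxes. A look in box $i$ takes time $t_i$ and, if he is there, finds him with probability $q\in(0,1)$. The Searcher minimizes the expected time to find him, and he maximizes it. She has a mixed strategy that is optimal for all $q$, but the known optimal pure strategies are each built for one value of $q$. We ask for which sets of values a single search sequence can be optimal, and show that, up to finitely many elements, these are exactly the sets with a finite sum. More precisely, let $\tau=1-\max_i t_i/\sum_i t_i$. Every set with sum at most $\tau/25$ is the exact set of values for which some sequence is optimal. Conversely, the values for which a given sequence is optimal, the largest excepted, sum to at most $36\tau$. We also show that the fastest rate at which the loss of a fixed sequence can vanish as $q\to0$ is $\exp(-\Theta(\tau/q))$. The constants do not depend on $n$ or on the search times. Finally, when the overlook probabilities are fixed roots of one unknown number, a finite sum remains necessary for a common optimal sequence, and a small sum is sufficient for all search times outside finitely many cubic hypersurfaces.
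\end{abstract}

\section{Introduction}

A deterministic plan is easier to carry out and to defend than a lottery, but it may need to be tuned to data that the planner does not have. In search, the time needed to inspect a location is usually well known, while the chance that an inspection succeeds depends on the weather, the sensor and the target. It is therefore worth knowing how much a Searcher who declines to randomize must know about this chance.

We study the question in the box search game of \citet{Bram}, with the search times introduced by \citet{CLG}, who proved that both players have optimal strategies. \citet{Ruckle} found an optimal pure strategy for identical boxes with detection probability $1/2$. \citet{BLL} began a systematic study of such strategies. For $n$ boxes with a common detection probability $q$, they showed that one exists if $q\le1/n$ and that, for equal search times, one exists if and only if $q\le1/2$. They also gave an optimal mixed strategy that does not depend on $q$. Their pure strategies do depend on $q$, and this suggests our question: \emph{for which sets of detection probabilities can one search sequence be optimal?}

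The answer is governed by the sum of the set. For any number of identical boxes, there is a sequence that is optimal precisely when $q$ is one of $1/51^2,1/52^2,1/53^2,\ldots$, but there is none that is optimal for the reciprocals of all large primes. For arbitrary search times the admissible sum has order $\tau$, the fraction of a tour of the boxes that is spent outside the slowest box (Theorems~\ref{thm:exist} and~\ref{thm:nonexist}). The same parameter determines how close to optimal one sequence can be for all small $q$ (Theorem~\ref{thm:rate}). The sum criterion extends to the unequal detection probabilities considered by \citet{BLL}, for generic search times and without their assumption that the Hider's equalizing strategy is optimal (Theorem~\ref{thm:unequal}).

For two boxes with a common $q$, the problem concerns power series whose coefficients take two values, and we borrow from that literature. Simultaneous expansions in finitely many bases were studied by \citet{G08} and \citet{HS}. The closest work is that of \citet{JN}. In constructing polynomials with many real roots, they make a weighted series with restricted coefficients vanish at any finite set of points of $(0,1)$ whose product is close enough to $1$. We use their idea of combining a decomposition due to Newman with feedback. \citet{G05} used feedback to obtain a bias of $\exp(-c/q)$ in Konyagin's fair duel problem, which covers the two-box case of Theorem~\ref{thm:rate}(i) up to the constant. Bounds in the other direction, for series with bounded coefficients, are due to \citet{BEK}. Our contributions are to treat any number of boxes with no loss in the constants, to prescribe infinite sets exactly, to prove converses of the matching order $\tau$, and to handle unequal detection probabilities. The converses use positivity as well as boundedness, by way of Gaussian quadrature.

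Section~\ref{sec:prelim} defines the games and states the results we quote. Section~\ref{sec:tools} develops a method for constructing search sequences. Section~\ref{sec:equal} treats equal detection probabilities, Section~\ref{sec:unequal} treats unequal ones, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the Games}

There are $n\ge2$ boxes, labeled by $[n]=\{1,\ldots,n\}$. A look in box $i$ takes time $t_i>0$. If the Hider is there, it misses him with probability $r_i=1-q_i$, independently of other looks. A pure strategy for the Searcher is a sequence $\xi\in[n]^\infty$, and $u(i,\xi)$ is the expected time it takes to find a Hider in box $i$. We number the looks in each box $0,1,2,\ldots$.

Fix the search times and positive integers $k_1,\ldots,k_n$, and put $T=\sum_i k_it_i$. Throughout, the variables $q,r\in(0,1)$ and $s>0$ are linked by
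\[
r=1-q=e^{-s}.
\]
Let $G(q)$ be the game with $r_i^{k_i}=r$ for all $i$, and let $V(q)$ be its value. The case of \emph{equal detection probabilities} is $k_1=\cdots=k_n=1$.

\begin{definition}
The \emph{loss} of $\xi$ in $G(q)$ is $L(\xi,q)=\max_i u(i,\xi)-V(q)$. The \emph{optimality set} of $\xi$ is $Q(\xi)=\{q\in(0,1):L(\xi,q)=0\}$.
\end{definition}

For a set $Q$ of positive numbers, $\Sigma(Q)\in[0,\infty]$ is the sum of its elements. For a bounded sequence $c=(c_m)_{m\ge0}$ of numbers or vectors, we write
\[
\av{c}=q\sum_{m\ge0}c_mr^m .
\]

\subsection{The Value and Optimal Strategies}

The best responses to a Hider strategy $\mathbf p$ are the \emph{Gittins search sequences}, which perform the looks in non-increasing order of index, where look $\ell$ in box $i$ has index $p_iq_ir_i^\ell/t_i$.

\begin{theorem}[\citealp{CLG}]\label{thm:CLG}
A sequence $\xi$ is optimal if and only if it is a Gittins search sequence against some $\mathbf p$ with all $p_i>0$ and $u(1,\xi)=\cdots=u(n,\xi)$.
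\end{theorem}

\begin{theorem}[\citealp{BLL}, Theorem 5]\label{thm:BLL}
For equal detection probabilities, the Hider strategy $p_i^*=t_i/T$ is optimal, and
\[
V(q)=\frac Tq-W,\qquad\text{where } W=\frac1T\sum_{i<j}t_it_j .
\]
\end{theorem}

\subsection{Results from Analysis}

We use the following classical facts.

\medskip\noindent\emph{Newman's inequality} \citep{Newman}. If $g$ is a real linear combination of $1,e^{-s_1x},\ldots,e^{-s_Nx}$, where the $s_j$ are positive, then $\sup_{x\ge0}|g'(x)|\le11(s_1+\cdots+s_N)\sup_{x\ge0}|g(x)|$.

\medskip\noindent\emph{Laguerre's rule of signs} \citep[Part V]{PS}. Let $F\not\equiv0$ be a right-continuous step function on $[0,\infty)$ of at most linear growth. The number of zeros $s>0$ of $\int_0^\infty e^{-sx}F(x)\,dx$, counted with multiplicity, is at most the number of sign changes of $F$.

\medskip\noindent\emph{Gaussian quadrature} \citep[Chapter II]{KS}. Suppose $2N$ continuous functions form a Chebyshev system on $[0,1]$. For every finite positive measure with infinite support, there is a positive measure consisting of $N$ atoms in $(0,1)$ that gives each of the functions the same integral.

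\medskip\noindent\emph{Jensen's inequality.} If $f$ is bounded and analytic in the disc $|s-p|<p$ and vanishes on a set $S\subset(0,p)$, then
\begin{equation}\label{eq:jensen}
|f(p)|\le\sup|f|\prod_{s\in S}(1-s/p)\le e^{-\Sigma(S)/p}\sup|f| .
\end{equation}

\section{Constructing Search Sequences}\label{sec:tools}

In this section we show how to order a set $B$ of at least two boxes again and again so as to meet given targets for many values of $q$ at once.

An \emph{array} is a family $x=(x_{ij})$ of real numbers indexed by the pairs $i<j$ in $B$. Define the linear map $D=(D_i)_{i\in B}$ by
\[
D_i(x)=\sum_{j\in B,\ j>i}t_jx_{ij}-\sum_{j\in B,\ j<i}t_jx_{ji}.
\]
For an ordering $\sigma$ of $B$, let $\gamma(\sigma)$ be the array whose $(i,j)$ entry is $1$ if $i$ precedes $j$ and $0$ otherwise. The total search time of the boxes that come after $i$ in $\sigma$ is
\begin{equation}\label{eq:after}
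D_i(\gamma(\sigma))+\sum_{j\in B,\ j<i}t_j .
\end{equation}

Rounding the entries of an array separately may produce cyclic precedences. Our first lemma avoids this by canceling cycles in a flow. It is the reason the constants in Section~\ref{sec:exist} do not depend on $n$.

\begin{lemma}\label{lem:round}
For every array $x$ with entries in $[0,2]$, there are an ordering $\sigma$ and an array $w$ with entries in $[0,1]$ such that $D(x)=D(\gamma(\sigma)+w)$.
\end{lemma}
\begin{proof}
Among the arrays $x'$ with entries in $[0,2]$ and $D(x')=D(x)$, choose one that minimizes $\sum t_it_j|x'_{ij}-1|$. Draw an arc from $i$ to $j$ if $x'_{ij}>1$ and from $j$ to $i$ if $x'_{ij}<1$, and give it the flow $t_it_j|x'_{ij}-1|$. The net flow out of $i$ is $t_iD_i(x'-\mathbf 1)$. Slightly reducing the flow around a directed cycle would preserve $D(x')$ and lower the objective, so there is no directed cycle. Let $\sigma$ be an ordering in which all arcs point forward, and put $w=x'-\gamma(\sigma)$.
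\end{proof}

\begin{definition}
An \emph{$\eta$-filter} is a real power series $H(z)=1-\sum_{\ell\ge1}h_\ell z^\ell$ such that the positive $h_\ell$ sum to at most $1+\eta$ and the negative $h_\ell$ sum to at least $-\eta$.
\end{definition}

Note that $H$ is an $\eta$-filter whenever $H(1)=0$ and $\sum|h_\ell|\le1+2\eta$. The next lemma is the feedback scheme of \citet{G05}, with orderings in place of signs.

\begin{lemma}\label{lem:feedback}
Let $H$ be an $\eta$-filter and let $y_0,y_1,\ldots$ be arrays with entries in $[\eta,1-\eta]$. There are orderings $\sigma_0,\sigma_1,\ldots$ and arrays $w_0,w_1,\ldots$ with entries in $[0,1]$ such that $w_0=y_0$ and
\[
D(\av{y})-D(\av{\gamma(\sigma)})=H(r)\,D(\av{w})\qquad\text{for all }q\in(0,1).
\]
\end{lemma}
\begin{proof}
Let $\sigma_0$ be the decreasing order, so that $\gamma(\sigma_0)=0$, and let $w_0=y_0$. For $m\ge1$, the array $y_m+\sum_{\ell=1}^mh_\ell w_{m-\ell}$ has entries in $[0,2]$, and we obtain $\sigma_m$ and $w_m$ from it by Lemma~\ref{lem:round}. Then, for all $m\ge0$,
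\[
D\big(y_m-\gamma(\sigma_m)\big)=D\Big(w_m-\sum_{\ell=1}^mh_\ell w_{m-\ell}\Big).
\]
Multiply by $qr^m$ and sum over $m$.
\end{proof}

It remains to find filters with prescribed zeros. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a power series. Part (i) below is a quantitative variant of the Newman decomposition in \citet[Lemma 3]{JN}.

\begin{lemma}\label{lem:filter}
Let $0<\delta\le1$, and let $Q\subset(0,1)$ satisfy $\Sigma(Q)\le\delta/25$.
\begin{enumerate}
\item[(i)] There is a real power series $\kappa$ with $\kappa(0)=0$, $\|\kappa\|\le0.9\delta$ and $\kappa(1-q)=q$ for all $q\in Q$.
\item[(ii)] There is a $(\delta/2)$-filter whose zeros in $(0,1)$ are exactly the points $1-q$ with $q\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
List the points $1-q$ as $z_1<z_2<\cdots$ and put $s_j=-\log z_j$. Since $s\le q/(1-q)$, we have $\sum s_j\le\delta/24$.

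Suppose first that $Q$ has $N<\infty$ elements. Let $g$ be as in Newman's inequality, with $|g(\ell)|\le1$ for all integers $\ell\ge1$, and let $M=\sup_{x\ge0}|g(x)|$. Every $x\ge0$ is within distance $1$ of a positive integer, so $M\le1+11\delta M/24$. Hence $M\le24/13$ and
\begin{equation}\label{eq:g}
|g(0)-g(1)|\le 11\delta/13 .
\end{equation}
Put $v_\ell=(1,z_1^\ell,\ldots,z_N^\ell)\in\R^{N+1}$, and let $K$ be the convex hull of $\{\pm v_\ell:\ell\ge1\}$. These vectors span $\R^{N+1}$, so $K$ is a neighborhood of $0$. By \eqref{eq:g} and the separation theorem, $v_0-v_1$ lies in $(11\delta/13)\overline K\subset0.9\delta K$. So $v_0-v_1=\sum_{\ell\ge1}\kappa_\ell v_\ell$, a finite sum with $\sum|\kappa_\ell|\le0.9\delta$. This proves (i).

It follows that $v_0=\sum_{\ell\ge1}h_\ell v_\ell$ for some finite sum with $\sum|h_\ell|\le1+0.9\delta$. Take such a sum with the fewest terms. Its vectors are linearly independent, since otherwise we could move along a linear dependence, without increasing $\sum|h_\ell|$, until a coefficient vanished. Thus $H_N(z)=1-\sum h_\ell z^\ell$ has at most $N+2$ terms. By Descartes' rule of signs, its zeros $z_1,\ldots,z_N,1$ are simple and it has no other positive zeros. It is a $(0.45\delta)$-filter, which proves (ii).

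Now let $Q$ be infinite, so that $z_j\to1$. Apply the finite case to $z_1,\ldots,z_N$ and let $N\to\infty$ along a subsequence on which all coefficients converge. The series then converge at each point of $(0,1)$, and the bounds on the coefficients persist by Fatou's lemma. This gives (i). It also gives a $(0.45\delta)$-filter $H_\infty$ that vanishes at each $z_j$ and satisfies $H_\infty\mathcal B\ge0$ on $(0,1)$, where
\[
\mathcal B(z)=\prod_j\frac{z_j-z}{1-z_jz}
\]
is the Blaschke product, whose only zeros in the unit disc are the $z_j$. In that disc $|1-z|\le2|1-z_jz|$, so
\[
|\mathcal B'(z)|\le\sum_j\frac{1-z_j^2}{|1-z_jz|^2}\le\frac{8\Sigma(Q)}{|1-z|^2}.
\]
Hence $J(z)=z(1-z)^2\mathcal B(z)$ has a bounded derivative, and $\|J\|<\infty$ by Parseval's identity and the Cauchy--Schwarz inequality. For small $\varepsilon>0$, the series $H_\infty+\varepsilon J$ satisfies (ii).
\end{proof}

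\section{The Case of Equal Detection Probabilities}\label{sec:equal}

In this section all $k_i$ equal $1$. We label the boxes so that $t_1\ge\cdots\ge t_n$, and put
\[
\tau=1-t_1/T\in(0,1).
\]
We say that $\xi$ \emph{proceeds in rounds} if it is a concatenation $\sigma_0,\sigma_1,\ldots$ of orderings of $[n]$. In that case, let $a_{i,m}$ be the total search time of the boxes after $i$ in $\sigma_m$, and let $a_i=(a_{i,m})_{m\ge0}$.

\begin{lemma}\label{lem:payoff}
If $\xi$ does not proceed in rounds, then $L(\xi,q)\ge Cq^2r^\ell$ for some $C>0$ and $\ell\ge0$ independent of $q$. If $\xi$ proceeds in rounds, then for each $i$,
\[
u(i,\xi)-V(q)=W-\av{a_i}\qquad\text{and}\qquad|W-\av{a_i}|\le(T/t_n)L(\xi,q).
\]
\end{lemma}
\begin{proof}
If some box appears only finitely often, the loss is infinite. Otherwise, a sequence that does not proceed in rounds has a look $\ell'$ in some box $i$ followed immediately by a look $\ell<\ell'$ in another box $j$. Exchanging them lowers the payoff against $\mathbf p^*$ by $t_it_jq(r^\ell-r^{\ell'})/T\ge t_it_jq^2r^\ell/T$. The new payoff is still at least $V(q)$, which proves the first claim.

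If $\xi$ proceeds in rounds, look $m$ in box $i$ ends at time $(m+1)T-a_{i,m}$, so $u(i,\xi)=T/q-\av{a_i}$. Also $\sum_it_ia_{i,m}=TW$ for every $m$. Hence the numbers $W-\av{a_i}$ have maximum $L(\xi,q)$ and have mean zero under $\mathbf p^*$, which gives the inequality.
\end{proof}

\subsection{Existence of Common Optimal Pure Strategies}\label{sec:exist}

\begin{lemma}\label{lem:transfer}
For every $(\tau/2)$-filter $H$ there is a sequence $\xi$ such that $Q(\xi)=\{q\in(0,1):H(1-q)=0\}$ and $L(\xi,q)\le T|H(1-q)|$ for all $q$.
\end{lemma}
\begin{proof}
Take $B=[n]$ and $y_{ij}=\frac12+\frac{t_i-t_j}{2T}$, which lies in $[\frac12,1-\frac\tau2]$ for $i<j$. Then
\begin{equation}\label{eq:y}
D_i(y)+\sum_{j<i}t_j=\sum_{j\ne i}t_j\Big(\frac12+\frac{t_i-t_j}{2T}\Big)=\frac{T^2-\sum_jt_j^2}{2T}=W .
\end{equation}
Apply Lemma~\ref{lem:feedback} with every $y_m$ equal to $y$, and let $\xi=\sigma_0,\sigma_1,\ldots$. By \eqref{eq:after}, \eqref{eq:y} and Lemma~\ref{lem:payoff},
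\[
u(i,\xi)-V(q)=H(r)\,D_i(\av{w}).
\]
Since $|D_i(\av w)|\le T$, the bound on the loss follows. Moreover $D_1$ has nonnegative coefficients, so $D_1(\av w)\ge qD_1(w_0)=qW>0$. If $H(r)\ne0$, then $u(1,\xi)\ne V(q)$, and the loss is positive by Lemma~\ref{lem:payoff}.
\end{proof}

\begin{theorem}\label{thm:exist}
For equal detection probabilities, every set $Q\subset(0,1)$ with $\Sigma(Q)\le\tau/25$ is the optimality set of some search sequence.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:filter}(ii), for $\delta=\tau$, with Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Non-existence of Common Optimal Pure Strategies}

We now show that $\tau$ is the right order of magnitude. Roughly speaking, a sequence with a large optimality set must put some box ahead of box $1$ in an early round. When $\tau$ is small, this gives that box an advantage that later rounds cannot cancel.

By \eqref{eq:y} with $i=1$, we have $W<\tau T$. The \emph{profiles} of a sequence $\xi$ that proceeds in rounds are the $n+1$ bounded nonnegative sequences
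\[
\frac{a_1}W,\ \ldots,\ \frac{a_n}W,\ \frac{\tau T-a_1}{\tau T-W}.
\]
The last is proportional to the time spent before box $1$ in each round. By Lemma~\ref{lem:payoff}, there is a constant $C$, depending only on the search times, such that each profile $c$ satisfies
\begin{equation}\label{eq:profile}
|\av c-1|\le C\,L(\xi,q).
\end{equation}

\begin{lemma}\label{lem:early}
Let $x>0$. If $\sum_{m\le x}c_m>0$ for each profile $c$ of $\xi$, then $x\ge1$. If these sums are also at most $\omega$, then $1/\tau\le1+\omega$.
\end{lemma}
\begin{proof}
The last box $i$ of round $0$ has $a_{i,0}=0$, so $x\ge1$. By the hypothesis on the last profile, some box $j$ precedes box $1$ in a round $m\le x$. Then $\omega\ge a_{j,m}/W\ge t_1/(\tau T)=1/\tau-1$.
\end{proof}

We identify a bounded nonnegative sequence $c$ with the measure that has mass $c_m$ at $m$. Let $\mu$ be such a measure, or a positive measure on $[0,\infty)$ with finite support, and put
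\[
\psi_\mu(s)=(1-e^{-s})\int e^{-sx}\,d\mu(x),
\]
so that $\psi_c(s)=\av c$. We record three estimates. Since $(1-e^{-s})/s=\int_0^1e^{-sv}dv$ is decreasing, and $e/(1-e^{-1})<4.4$,
\begin{align}
\psi_\mu(s)&\le(s/s')\,e^{-(s-s')x}\,\psi_\mu(s')&&\text{if $0<s'\le s$, $x\ge0$ and $\mu[0,x)=0$},\label{eq:A}\\
\mu[0,x]&\le4.4\,x\,\psi_\mu(1/x)&&\text{if }x\ge1.\label{eq:B}
\end{align}
The same integral formula gives $|\psi_\mu(s)|\le(|s|/\re s)\,\psi_\mu(\re s)$ for $\re s>0$. In the disc $|s-p|\le p$ we have $|s|^2\le2p\re s$. So if $\psi_\mu\le M$ on $(0,2p]$, then
\begin{equation}\label{eq:C}
|s(\psi_\mu(s)-1)|\le2p(1+M)\qquad\text{for }|s-p|\le p,\ s\ne0 .
\end{equation}

Let $S$ be a set of $2N$ positive numbers with least element $s_0$. The functions $v^{s-s_0}$, $s\in S$, form a Chebyshev system on $0\le v\le1$. Apply Gaussian quadrature to the measure with mass $e^{-ms_0}$ at $v=e^{-m}$ for each $m\ge0$, and substitute $v=e^{-x}$. We obtain a positive measure $\nu_S$, with $N$ atoms in $(0,\infty)$, such that $\psi_{\nu_S}=1$ on $S$. Let $x(S)$ be the position of its leftmost atom and $\omega(S)$ the mass of that atom. Parts (i) and (ii) of the next lemma are of the classical Chebyshev--Markov--Stieltjes type.

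\begin{lemma}\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] If $c$ is bounded and nonnegative and $\psi_c=1$ on $S$, then $0<\sum_{m\le x(S)}c_m\le\omega(S)$.
\item[(ii)] For $s>0$, the sign of $1-\psi_{\nu_S}(s)$ is that of $\prod_{s'\in S}(s-s')$.
\item[(iii)] If $S'$ is obtained by replacing an element of $S$ with a smaller positive number not in $S$, then $x(S)<x(S')$ and $\omega(S)<\omega(S')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For two measures $\mu,\nu$, put $F(x)=\mu[0,x]-\nu[0,x]$. Then
\[
\psi_\mu(s)-\psi_\nu(s)=s(1-e^{-s})\int_0^\infty e^{-sx}F(x)\,dx,
\]
so Laguerre's rule applies to $\psi_\mu-\psi_\nu$.

For (i), take $\mu=c$ and $\nu=\nu_S$, with atoms $x_1<\cdots<x_N$. The claim is clear if $F\equiv0$. Otherwise $F$ has at least $2N$ sign changes. But $F$ is nonnegative on $[0,x_1)$ and non-decreasing on each of $[x_1,x_2),\ldots,[x_N,\infty)$. So it has at most $2N$ sign changes, with equality only if it is positive somewhere in $[0,x_1)$ and $F(x_1)<0$. This proves (i).

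For (ii), apply this argument to $c_m\equiv1$, for which $\psi_c\equiv1$ and $F\not\equiv0$. It shows that the points of $S$ are the only zeros of $1-\psi_{\nu_S}$ and that they are simple. Finally, $\psi_{\nu_S}(s)\to0$ as $s\to\infty$.

For (iii), take $\mu=\nu_S$ and $\nu=\nu_{S'}$, and let $\Pi(s)=\prod_{s'\in S\cap S'}(s-s')$. At the element that was replaced, $\psi_\mu-\psi_\nu=1-\psi_\nu$ is nonzero and has the sign of $\Pi$, by (ii). Now $F$ has at most $2N$ jumps and vanishes before the first, so it has at most $2N-1$ sign changes. Since $\psi_\mu-\psi_\nu$ vanishes at the $2N-1$ points of $S\cap S'$, these zeros are simple, there are no others, and $F$ has exactly $2N$ jumps, after which its values alternate in sign. Hence $\psi_\mu-\psi_\nu$ has the sign of $\Pi$ everywhere, and is positive for large $s$. The first nonzero value of $F$ is therefore positive, and the second is negative. So the first jump is at $x(S)$, the second is at $x(S')$, and $\omega(S)-\omega(S')<0$.
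\end{proof}

The point of part (iii) is that we may push the elements of $S$ together in pairs. By part (ii), this makes $\psi$ essentially at most $1$, so that \eqref{eq:C} holds with an absolute constant.

\begin{theorem}\label{thm:nonexist}
For equal detection probabilities, every nonempty optimality set has a largest element and satisfies
\[
\Sigma(Q(\xi))\le\max Q(\xi)+36\tau .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:payoff}, $\xi$ proceeds in rounds. Let $s_1>\cdots>s_K$ correspond to any $K\ge2$ elements of $Q(\xi)$. Since $q\le s$, it is enough to prove that $s_2+\cdots+s_K\le36\tau$. This also shows that only finitely many elements exceed any given positive number, so that the maximum exists.

Let $N=\lfloor K/2\rfloor$ and $S=\{s_1,\ldots,s_{2N}\}$. By \eqref{eq:profile}, each profile has $\psi_c=1$ on $S$. Lemmas~\ref{lem:early} and~\ref{lem:gauss}(i) give
\begin{equation}\label{eq:xw}
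x(S)\ge1,\qquad1/\tau\le1+\omega(S).
\end{equation}
Choose $\varepsilon\in(0,0.01]$ with $(1+\varepsilon)s_{2j}<s_{2j-1}$ for all $j\le N$. Form $S'$ by replacing each $s_{2j-1}$ with $(1+\varepsilon)s_{2j}$, so that $\Sigma(S')\ge2\sum_js_{2j}\ge s_2+\cdots+s_K$. Write $\psi=\psi_{\nu_{S'}}$ and $X=x(S')$. By Lemma~\ref{lem:gauss}(ii), $\psi\le1$ outside the intervals $[s_{2j},(1+\varepsilon)s_{2j}]$. By \eqref{eq:A}, $\psi\le1+\varepsilon$ inside them. So $\psi\le1.01$ on $(0,\infty)$.

Lemma~\ref{lem:gauss}(iii) and \eqref{eq:xw} give $X\ge1$, and then \eqref{eq:B} gives
\begin{equation}\label{eq:X}
1/\tau\le1+\omega(S')\le1+5X\le6X .
\end{equation}
Put $p=2/X$. By \eqref{eq:A} with $s'=1/X$, we have $\psi(s)\le1.01\,sXe^{1-sX}<3/4$ for $s\ge p$. In particular $S'\subset(0,p)$. Applying \eqref{eq:jensen} and \eqref{eq:C} to $f(s)=s(\psi(s)-1)$, we get
\[
p/4\le|f(p)|\le4.02\,p\,e^{-\Sigma(S')/p}.
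\]
Since $\log16.08<3$, it follows that $\Sigma(S')\le3p=6/X$, and this is at most $36\tau$ by \eqref{eq:X}.
\end{proof}

The term $\max Q(\xi)$ cannot be omitted. For two boxes, \citet{BLL} observed that the round $1,2$ followed by the round $2,1$ forever is optimal when $q=1-\tau$. The two theorems immediately give the following characterization.

\begin{corollary}
For equal detection probabilities and any search times, a set $Q\subset(0,1)$ differs from some optimality set in only finitely many elements if and only if $\Sigma(Q)<\infty$.
\end{corollary}

\begin{example}
Suppose $t_1\le T/2$, as is the case for identical boxes. Then $\tau/25\ge1/50>\sum_{j\ge51}j^{-2}$, so some sequence has optimality set $\{j^{-2}:j\ge51\}$. The reciprocals of the primes have infinite sum, so every sequence fails to be optimal for infinitely many of them.
\end{example}

\subsection{Best Pure Strategies for Small Detection Probabilities}

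No sequence is optimal on an interval. We therefore ask how small the Searcher can make her loss if she knows only that $q$ is small.

\begin{theorem}\label{thm:rate}
For equal detection probabilities, the following hold.
\begin{enumerate}
\item[(i)] Some sequence $\xi$ satisfies $L(\xi,q)\le e^{-\tau/(3q)}$ for all sufficiently small $q$.
\item[(ii)] If $E>0$ and $L(\xi,q)\le e^{-E/q}$ for all sufficiently small $q$, then $E\le96\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) we use a theta-function filter, following \citet{G05}. Let $N=\lceil6/\tau\rceil\le7/\tau$ and $\alpha=\pi/\sqrt N$, and put
\[
H(z)=1-\frac{\sinh\alpha}{\alpha}\sum_{\ell\in\Z}\frac{(-1)^\ell z^{1+N\ell^2}}{1+N\ell^2}.
\]
The sums over $\Z$ of $(-1)^\ell/(1+N\ell^2)$ and $1/(1+N\ell^2)$ are $\alpha/\sinh\alpha$ and $\alpha\coth\alpha$. So $H(1)=0$ and $\sum|h_\ell|=\cosh\alpha$. Since $\alpha^2\le\pi^2\tau/6$, we have $\cosh\alpha-1\le\tau(\cosh(\pi/\sqrt6)-1)<\tau$, and $H$ is a $(\tau/2)$-filter. By Poisson summation,
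\[
-\frac{\alpha}{\sinh\alpha}H'(e^{-s})=\sum_{\ell\in\Z}(-1)^\ell e^{-N\ell^2s}=\sqrt{\frac{\pi}{Ns}}\sum_{\ell\in\Z}e^{-\pi^2(\ell+1/2)^2/(Ns)} .
\]
Integrating from $s=0$ gives $H(e^{-s})=O(e^{-\pi^2/(4Ns)})$. Since $\pi^2/(4N)>\tau/3$ and $s/q\to1$, part (i) follows from Lemma~\ref{lem:transfer}.

For (ii), Lemma~\ref{lem:payoff} shows that $\xi$ proceeds in rounds. Let $c$ be a profile, and put
\[
p=E/8,\qquad M=\sup_{(0,2p]}\psi_c<\infty,\qquad f(s)=s(\psi_c(s)-1).
\]
Consider $e^{Ev}f(1/v)$ on the half-plane $\re v\ge1/(2p)$. By \eqref{eq:C}, it has exponential type and is bounded by $2p(1+M)e^4$ on the boundary line. By \eqref{eq:profile} and $q\le s$, it is bounded on the real axis. By the Phragm\'en--Lindel\"of principle it is bounded in each of the two quadrants, and hence by $2p(1+M)e^4$ in the whole half-plane. So for $0<s\le p$,
\[
|\psi_c(s)-1|\le(1+M)\frac{2p}{s}e^{4-8p/s}\le2e^{-4}(1+M)\le\frac{1+M}{27}.
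\]
By \eqref{eq:A}, $\psi_c(s)\le2\psi_c(s/2)$, so $M\le2+2(1+M)/27$. Thus $M\le2.24$ and $|\psi_c-1|\le1/8$ on $(0,p]$.

Let $X=2/p$. If $c_m=0$ for all $m\le X$, then \eqref{eq:A} gives $\psi_c(p)\le(2/e)\psi_c(p/2)\le9/(4e)<7/8$, a contradiction. This holds for every profile, so $X\ge1$ by Lemma~\ref{lem:early}. Now \eqref{eq:B} gives $\sum_{m\le X}c_m\le5X$, and the same lemma gives $1/\tau\le6X=96/E$.
\end{proof}

\section{The Case of Unequal Detection Probabilities}\label{sec:unequal}

We now allow arbitrary $k_1,\ldots,k_n$. We no longer have a formula for the value, and the frequencies with which ties should be broken depend on $q$. The next lemma deals with this dependence.

\begin{lemma}\label{lem:interp}
Let $\chi$ be real analytic at $0$, and let $\eta>0$. There is an $\varepsilon>0$ such that, whenever $\Sigma(Q)\le\varepsilon$, some sequence $y$ satisfies $|y_m-\chi(0)|\le\eta$ for all $m$ and $\av y=\chi(q)$ for all $q\in Q$.
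\end{lemma}
\begin{proof}
Write $\chi(q)=\sum_j\chi_jq^j$, and take $\kappa$ from Lemma~\ref{lem:filter}(i) with $\delta=25\varepsilon$. Let $A(z)=(1+z+\cdots+z^{N-1})/N$, and let $A_1$ be the polynomial with $A+(1-z)A_1=1$. Put
\[
R=\chi_1(A+\kappa A_1)+\sum_{j\ge2}\chi_j\kappa^{j-1}.
\]
Each coefficient $R_m$ of $R$ is bounded in absolute value by $|\chi_1|/N+|\chi_1|\delta\|A_1\|+\sum_{j\ge2}|\chi_j|\delta^{j-1}$. This is at most $\eta$ if we choose $N$ large and then $\varepsilon$ small. For $q\in Q$ we have $\kappa(r)=q$, and so $qR(r)=\chi(q)-\chi_0$. Take $y_m=\chi_0+R_m$.
\end{proof}

Given $x\in\R^n$, assign to look $\ell$ in box $i$ the \emph{date} $x_i+\ell/k_i$. We say that $\xi$ \emph{follows} $x$ if it performs all the looks in non-decreasing order of date. When $p_i$ is proportional to $(t_i/q_i)e^{-sx_i}$, the index of a look with date $v$ is proportional to $e^{-sv}$. So, by Theorem~\ref{thm:CLG}, a sequence is optimal in $G(q)$ if and only if it follows some $x$ and its $n$ payoffs are equal. The first condition does not involve $q$.

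Fix $x$, translated so that all $x_i\le0$, and fix an order of the looks with negative dates that respects those dates. For $\phi\in[0,1)$, let $B_\phi=\{i:\phi\in x_i+\Z/k_i\}$. For each integer $m\ge0$, there is one look with date $m+\phi$ in each box of $B_\phi$. It remains to choose an ordering $\sigma^\phi_m$ of these looks, for each of the finitely many $\phi$ with $|B_\phi|\ge2$.

Let $U_i(s)$ be the payoff against box $i$ when all these orderings are decreasing. For a family $Y=(Y^\phi)$ of arrays on the sets $B_\phi$, define
\begin{equation}\label{eq:F}
F_i(s,Y)=U_i(s)-\frac Ts-\frac{q_i}{q}\sum_{\phi:\,i\in B_\phi}e^{-s(\phi-x_i)}D_i(Y^\phi).
\end{equation}
A Hider in box $i\in B_\phi$ is found at date $m+\phi$ with probability $q_ie^{-s(\phi-x_i)}r^m$. So, by \eqref{eq:after},
\begin{equation}\label{eq:uF}
u(i,\xi)=T/s+F_i(s,Y)\qquad\text{when }Y^\phi=\av{\gamma(\sigma^\phi)}\text{ for all }\phi .
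\end{equation}

To describe the limit $s\to0$, put
\[
b_i=k_it_i,\qquad\beta_i=\frac{b_i-T}{2k_i},\qquad K_{ij}=\operatorname{lcm}(k_i,k_j).
\]
If $K_{ij}(x_i-x_j)\in\Z$, then boxes $i<j$ lie together in $\gcd(k_i,k_j)$ of the sets $B_\phi$. In this case let $\rho_{ji}$ be the mean of the corresponding entries $Y^\phi_{ij}$, and let $\rho_{ij}=1-\rho_{ji}$. Otherwise they lie together in none, and we let $\rho_{ij}=\rho_{ji}=0$. In both cases the numbers
\[
z_{ij}=\frac{\lceil K_{ij}(x_i-x_j)\rceil-\frac12+\rho_{ij}}{K_{ij}}\qquad(i\ne j)
\]
satisfy $z_{ji}=-z_{ij}$.

\begin{lemma}\label{lem:limit}
The function $F_i(s,Y)$ is affine in $Y$, with coefficients analytic at $s=0$, and
\[
F_i(0,Y)=\tfrac12\sum_jt_j+\beta_i+\sum_{j\ne i}b_jz_{ij}.
\]
\end{lemma}
\begin{proof}
The sequence that defines $U_i$ is eventually periodic, so $U_i$ is meromorphic at $0$. It is therefore enough to compute the limit as $s\to0$. The two sides have the same linear part in $Y$, because $q_i/q\to1/k_i$ and $\gcd(k_i,k_j)/k_i=k_j/K_{ij}$. So we may take $Y=0$.

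Let $X$ be the date at which a Hider in box $i$ is found. Its mean is $x_i+1/s-1/(2k_i)+o(1)$. The number of looks in box $j\ne i$ with earlier dates is $\lceil k_j(X-x_j)\rceil$, apart from a bounded error on the event $X<0$, which has probability $o(1)$. Write $K=K_{ij}$, $\Delta=x_i-x_j$ and $d=K/k_j$. Modulo $1$, the variable $k_j(X-x_j)$ is asymptotically uniform on the $d$ points of $k_j\Delta+\Z/d$. So, in the limit, rounding it up adds $\frac12+(\lceil K\Delta\rceil-K\Delta-\frac12)/d$ on average, and ties broken in favor of $j$ add $\rho_{ij}/d$. The expected number of looks in box $j$ is therefore
\[
k_j\Big(\frac1s-\frac1{2k_i}+z_{ij}\Big)+\frac12+o(1).
\]
The expected number in box $i$ is $1/q_i=k_i/s+\frac12+o(1)$. Multiply by the search times and add.
\end{proof}

\begin{lemma}\label{lem:generic}
There are finitely many nonzero cubic forms, depending only on $k_1,\ldots,k_n$, with the following property. If none vanishes at $(t_1,\ldots,t_n)$, then there are $x$ and a family $Y(s)$, real analytic at $s=0$, such that all entries of $Y(0)$ lie in $(0,1)$ and $F_1(s,Y(s))=\cdots=F_n(s,Y(s))$ for all small $s$.
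\end{lemma}
\begin{proof}
Let $\Gamma_{ij}$ be the convex piecewise linear function that interpolates $v^2/2$ at the points of $\Z/K_{ij}$. Its subdifferential $I_{ij}$ at $x_i-x_j$ is exactly the range of $z_{ij}$ as the entries of $Y$ range over $[0,1]$. The function
\[
\Psi(x)=\sum_{i<j}b_ib_j\Big(\Gamma_{ij}(x_i-x_j)+\frac{\beta_i-\beta_j}{T}(x_i-x_j)\Big)
\]
is convex, depends only on the differences $x_i-x_j$ and grows quadratically in them. Let $x\le0$ minimize it. The subdifferential $P$ of $\Psi$ at $x$ contains $0$, lies in the hyperplane $\mathcal H=\{v:\sum_iv_i=0\}$, and consists of the vectors
\begin{equation}\label{eq:v}
v_i=b_i\sum_{j\ne i}b_j\Big(z_{ij}+\frac{\beta_i-\beta_j}T\Big),\qquad z_{ij}=-z_{ji}\in I_{ij}.
\end{equation}
By Lemma~\ref{lem:limit}, $v_i=b_i(F_i(0,Y)-C)$, where $C$ depends on neither $i$ nor $Y$.

Fix numbers $z_{ij}\in I_{ij}$ that give $v=0$. We have $|\beta_i-\beta_j|\le T/2$ and $|z_{ij}-(x_i-x_j)|\le1/2$, so \eqref{eq:v} gives $|x_i-\sum_jb_jx_j/T|\le1$. Hence $|z_{ij}|\le5/2$.

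Suppose that $0$ is not interior to $P$ in $\mathcal H$. Then $0$ minimizes $\lambda\cdot v$ over $P$ for some non-constant $\lambda\in\R^n$. Whenever $\lambda_i\ne\lambda_j$, the number $z_{ij}$ must be an endpoint of $I_{ij}$, and so it lies in $(\Z+\frac12)/K_{ij}$. Let $A$ be the set of $i$ for which $\lambda_i$ is largest. Summing \eqref{eq:v} over $A$ and multiplying by $T=\sum_ib_i$ gives
\[
\sum_{i\in A,\ j\notin A}b_ib_j\Big(c_{ij}T+\frac{b_i}{2k_i}-\frac{b_j}{2k_j}\Big)=0,\qquad\text{where }c_{ij}=z_{ij}-\frac1{2k_i}+\frac1{2k_j}.
\]
The left side is one of finitely many cubic forms in $b_1,\ldots,b_n$, and hence in $t_1,\ldots,t_n$. It is not the zero form, because for $i\in A$ and $j\notin A$ the coefficients of $b_i^2b_j$ and $b_ib_j^2$ are $c_{ij}+1/(2k_i)$ and $c_{ij}-1/(2k_j)$, which differ. These are the forms in the statement.

If none of them vanishes, then $0$ is interior to $P$ in $\mathcal H$. So the affine map $Y\mapsto v$ is onto $\mathcal H$. Since affine maps send relative interiors onto relative interiors, $0$ is the image of some $Y^0$ with all entries in $(0,1)$. Thus the $n-1$ linear equations $F_i(s,Y)=F_n(s,Y)$ have rank $n-1$ at $s=0$, where they are solved by $Y^0$. Fixing all but $n-1$ suitable entries of $Y$ and applying Cramer's rule gives $Y(s)$.
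\end{proof}

\begin{theorem}\label{thm:unequal}
Fix positive integers $k_1,\ldots,k_n$.
\begin{enumerate}
\item[(i)] For all search times and all sequences $\xi$, we have $\Sigma(Q(\xi))<\infty$.
\item[(ii)] For all search times outside finitely many cubic hypersurfaces, there is an $\varepsilon>0$, depending on the $k_i$ and $t_i$, such that every $Q\subset(0,1)$ with $\Sigma(Q)\le\varepsilon$ is contained in the optimality set of some sequence.
\end{enumerate}
For search times as in (ii), some sequence is therefore optimal for all but finitely many $q\in Q$ if and only if $\Sigma(Q)<\infty$.
\end{theorem}
\begin{proof}
For (i), we may assume that $Q(\xi)$ is nonempty, so that $\xi$ follows some $x$. Let $C_i(v)$ be the time at which look $\lfloor k_iv\rfloor$ in box $i$ ends. Then $C_i(v)-Tv$ is bounded and $u(i,\xi)=s\int_0^\infty e^{-sv}C_i(v)\,dv$. The function
\[
f(s)=s^2\int_0^\infty e^{-sv}\big(C_1(v)-C_2(v)\big)\,dv
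\]
vanishes whenever $q\in Q(\xi)$. It is $O(|s|^2/\re s)$, so it is bounded on every disc $|s-p|<p$. As $s\to\infty$ along the real axis, $f(s)/s\to C_1(0)-C_2(0)\ne0$. Choose $p$ larger than all real zeros of $f$ and apply \eqref{eq:jensen}.

For (ii), take $x$ and $Y(s)$ from Lemma~\ref{lem:generic}, and choose $\eta>0$ so that the entries of $Y(0)$ lie in $[2\eta,1-2\eta]$. Each entry of $Y(s)$ is analytic as a function of $q$ at $0$. If $\varepsilon$ is small enough, Lemma~\ref{lem:interp} gives arrays $y^\phi_m$ with entries in $[\eta,1-\eta]$ such that $\av{y^\phi}=Y^\phi(s)$ for all $q\in Q$. If also $\varepsilon\le2\eta/25$, Lemma~\ref{lem:filter} gives an $\eta$-filter that vanishes at $1-q$ for all $q\in Q$. Applying Lemma~\ref{lem:feedback} to each $B_\phi$, we obtain orderings with
\[
D(\av{\gamma(\sigma^\phi)})=D(Y^\phi(s))\qquad\text{for all }q\in Q .
\]
The resulting sequence follows $x$. By \eqref{eq:F} and \eqref{eq:uF}, its $n$ payoffs are equal for every $q\in Q$, so it is optimal for every such $q$.
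\end{proof}

The following example shows that some search times must be excluded in part (ii).

\begin{example}
Let $n=2$, $t_1=t_2=1$, $k_1=1$ and $k_2=2$, so that $r_1=r_2^2$. \citet{RG} showed that it is optimal to hide with probabilities proportional to $1/q_i$. Hence every optimal sequence follows $x=0$, and is made of the blocks $2,1,2$ and $1,2,2$. If all blocks are $2,1,2$, then $u(1,\xi)-u(2,\xi)=(1-r_2)/(1+r_2)$. Changing block $m\ge0$ to $1,2,2$ lowers this difference by $(1-r_2)(2+r_2)r_2^{2m}$. So if $A$ is the set of changed blocks, optimality requires
\[
\sum_{m\in A}r_2^{2m}=\frac1{(1+r_2)(2+r_2)} .
\]
The left side is non-decreasing in $r_2$ and the right side is strictly decreasing. No sequence is optimal for two values of $q$.
\end{example}

\section{Conclusion}\label{sec:conc}

With equal detection probabilities, a Searcher who randomizes can play optimally without knowing $q$. We have shown that a Searcher who does not randomize can cover infinitely many values of $q$, but only a set with finite sum. The size of that sum, apart from its largest term, and the best exponent for her loss as $q\to0$ are determined by $\tau$ to within absolute constants.

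Our constants are surely not the best possible, and we do not know the largest sum that guarantees a common optimal sequence even for two identical boxes. For unequal detection probabilities, it remains to find the counterpart of $\tau$ and to describe the optimality sets on the exceptional hypersurfaces.

\end{document}
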